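# Tuck's incompressibility function: a dispersion relation and an H-theorem for stationary real zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D(x)$ be a random Laguerre–Pólya function whose logarithmic derivative is stationary and has a fixed nonreal limit at $i\infty$. Periodic, Poisson and bulk GUE zeros are examples. Whatever the statistics of the zeros, the distribution $P(Q)$ of Tuck's function $Q=D'^2/(D'^2-DD'')$ obeys an exact dispersion relation: its values for $Q<1$ are an explicit transform of its tail $Q>1$, and never exceed those for equally spaced zeros. The relation accounts for every bounded continuous average common to all such ensembles. Replacing $D$ by $D'$ strictly lowers every finite positive moment of $Q$, unless $D$ is a sine times an exponential. For any Laguerre–Pólya function with infinitely many zeros, stationary or not, differentiation cannot raise the supremum of $Q$. Assuming the Riemann hypothesis, the dispersion relation holds for the zeta function on every sufficiently high interval of the critical line, with an error bounded independently of the interval.

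## 1. Introduction

For a real entire function $D(x)$ with logarithmic derivative $g=D'/D$, Tuck's function is

$$Q(x)=\frac{D'^2}{D'^2-DD''}=-\frac{g^2}{g'}. \tag{1.1}$$

Berry and Shukla [1] proposed its probability distribution $P(Q)$, and the moments $M_m=\langle Q^m\rangle$, as measures of how easily the zeros of $D$ can be squeezed together. For equally spaced zeros they found the arcsine law

$$P_0(Q)=\frac{1}{\pi\sqrt{Q(1-Q)}}\qquad(0<Q<1). \tag{1.2}$$

For Poisson zeros they found a long tail beyond $Q=1$. For the Gaussian unitary ensemble (GUE) and the Riemann zeros, computation showed a much shorter one.

These distributions look quite different. We ask what laws $P(Q)$ must obey regardless of how the zeros are arranged. There turns out to be an exact identity, and also an irreversible trend under differentiation.

We take $D$ in the Laguerre–Pólya class [2], which consists of the locally uniform limits of real polynomials with only real zeros. By a *stationary ensemble* we mean a random function of this class such that the law of $g(z+u)$ is the same for all real $u$, and

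$$g(iy)\to\gamma\ \text{ in probability as } y\to\infty,\qquad \gamma\text{ nonrandom},\quad \operatorname{Im}\gamma<0. \tag{1.3}$$

Averages $\langle\cdots\rangle$ are over the ensemble, at $x=0$. No independence, mixing or moment condition is imposed.

Symmetric products over the Poisson process and the sine process are stationary ensembles [3, section 4]. These are the large-$N$ limits considered in [1]. Another example is any product $\prod_{n=1}^N\sin\pi(x-x_n)$ with real $x_n$, shifted uniformly, which covers the circular ensembles for every $N$. The simplest examples are the *crystals*

$$D=e^{bx}\sin(\tau x+\phi),\qquad Q=K\cos^2(\tau x+\phi'),\qquad K=1+b^2/\tau^2, \tag{1.4}$$

with $\phi$ uniform and $\phi'-\phi$ constant. Our results are as follows.

First, *in every stationary ensemble the distribution of $Q$ has no atoms, and on $0<Q<1$ it has the density*

$$P(Q)=P_0(Q)\left[1-\int_1^\infty\frac{\sqrt{q(q-1)}}{q-Q}\,P(dq)\right]. \tag{1.5}$$

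This is the dispersion relation. To put it in integrated form, extend each continuous $f$ on $[0,1]$ by

$$\hat f(Q)=f(Q)\quad(Q\le1),\qquad \hat f(Q)=\int_0^1\frac{\sqrt{Q(Q-1)}}{Q-q}f(q)P_0(q)\,dq\quad(Q>1). \tag{1.6}$$

Then (1.5) says that $\langle\hat f(Q)\rangle=\int_0^1 fP_0\,dq$. Conversely, *the functions $\hat f$ are the only bounded continuous functions of $Q$ with the same average in all stationary ensembles.*

Second, there is an H-theorem. *If $D$ is a stationary ensemble and $a$ is real, then $\tilde D=D'-aD$ is one too, and its moments satisfy*

$$\tilde M_m\le M_m\qquad(m>0). \tag{1.7}$$

*The inequality is strict whenever $M_m$ is finite and $D$ is not almost surely a crystal.* Here and below, a tilde marks quantities belonging to $\tilde D$.

Third, *for every Laguerre–Pólya function with infinitely many zeros, $\sup\tilde Q\le\sup Q$.* This needs no stationarity.

Fourth, consider the function that Tuck computed,

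$$D(x)=x^{1/4}e^{\pi x/4}\pi^{-ix/2}\,\Gamma\!\left(\tfrac14+\tfrac12ix\right)\zeta\!\left(\tfrac12+ix\right). \tag{1.8}$$

*Assume the Riemann hypothesis. Then there are absolute constants $x_0$ and $C$ such that, for every bounded interval $I\subset[x_0,\infty)$ and every continuous $f$ on $[0,1]$,*

$$\left|\int_I\hat f(Q(x))\,dx-|I|\int_0^1 fP_0\,dq\right|\le C\max|f|. \tag{1.9}$$

No conjecture about correlations of the zeros enters (1.9).

Earlier work on $Q$ concerns particular ensembles. Mezzadri and Mo [4], and Brightmore, Mezzadri and Mo [5], analysed the GUE average that generates the moments, and connected it with Painlevé III. Tyaglov and Atia [6] counted the nonreal zeros of $DD''-\varkappa D'^2$ for polynomials.

The closest precedent for (1.5) is the theorem of Aizenman and Warzel [3], a descendant of Boole's identity, that $g$ itself is Cauchy-distributed in every stationary ensemble. We use their averaging principle. The difference is that $Q$ involves a second derivative, and its law does depend on the ensemble.

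That differentiation evens out zeros is an old idea. Riesz's theorem on the smallest gap and its extensions are described in [7], and a related monotonicity for a "Laguerre constant" appears in [8]. Pemantle and Subramanian [9] proved that Poisson zeros approach a lattice under repeated differentiation. Sodin [10] showed that critical points of the sine process repel more strongly than its zeros. The inequality (1.7) concerns all the moments, at each single step, in every stationary ensemble.

Section 2 sets up the averaging. Section 3 derives (1.5), its converse and a sum rule. Section 4 gives an exact formula for the decrease of certain averages under differentiation, from which section 5 deduces (1.7). Section 6 treats the Riemann zeros, and the appendix treats the supremum.

## 2. Averaging in the upper half-plane

Write $z=x+iy$, and $\mathbb H$ for the half-plane $y>0$. We will often use Harnack's inequality in the form

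$$|h'(z)|\le \operatorname{Re}h(z)/y\qquad(h\text{ analytic in }\mathbb H,\ \operatorname{Re}h\ge0). \tag{2.1}$$

Call a random analytic function $h$ on $\mathbb H$ *admissible* if $\operatorname{Re}h>0$, its law is invariant under real translations, and $h(iy)$ tends in probability to a nonrandom $h_\infty$ with $\operatorname{Re}h_\infty>0$. The boundary value $h(0)$ exists almost surely, by Fatou's theorem and stationarity. We need three averages.

The first is the principle of [3]. If $u$ is bounded and harmonic in the right half-plane, and continuous up to the imaginary axis, then

$$\langle u(h(z))\rangle=u(h_\infty)\qquad(z\in\mathbb H\text{ or }z=0). \tag{2.2}$$

The left side is bounded, harmonic and independent of $x$, so it is constant. Dominated convergence as $y\to\infty$ and $y\to0$ gives (2.2).

The second is

$$\langle\log|h(0)|\rangle=\log|h_\infty|, \tag{2.3}$$

with absolute convergence. To prove it, apply (2.2) to $\operatorname{Re}[k/(1+\varepsilon k)]$ with $k=h^{\pm1/2}$, and let $\varepsilon\to0$. Since $|\arg k|\le\pi/4$, Fatou's lemma gives $\langle|h(z)|^{\pm1/2}\rangle\le\sqrt2\,|h_\infty|^{\pm1/2}$. Hence the variables $\log|h(z)|$ are uniformly integrable, and the argument for (2.2) applies to them.

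The third concerns the Herglotz representation of $\operatorname{Re}h$. It has no term linear in $y$, because $h(iy)$ has a finite limit. So $\operatorname{Re}h$ is the Poisson integral of a stationary random measure $\sigma$, and we claim

$$\langle\sigma([0,1])\rangle=\operatorname{Re}h_\infty. \tag{2.4}$$

The left side equals $\langle\operatorname{Re}h(z)\rangle$ for every $z\in\mathbb H$. It is finite, by the preceding argument with $k=h$. For $y>1$, $\operatorname{Re}h(iy)$ is an average of the identically distributed integrable variables $\operatorname{Re}h(x+i)$. This family is therefore uniformly integrable, and $y\to\infty$ gives (2.4).

Now let $D$ be a stationary ensemble, so that $ig$ is admissible. By (2.4), the zeros have mean density $-\operatorname{Im}\gamma/\pi$. By (1.3), there are infinitely many of them, and the Hadamard product has no Gaussian factor. Thus $D$ has order at most 1.

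For $\operatorname{Im}w\ge0$, the logarithmic derivative of $D'-wD$ is

$$g_w=g+\frac{g'}{g-w}. \tag{2.5}$$

If $D$ were a nonconstant polynomial with real zeros, $D'-wD$ would have no zeros in $\mathbb H$, so $\operatorname{Im}g_w\le0$ there. This inequality passes to the Laguerre–Pólya limit. By (2.1), $|g_w-g|\le1/y$. Therefore $ig_w$ is admissible, with limit $i\gamma$. In particular, $\tilde D$ is a stationary ensemble with the same $\gamma$.

Finally, a discrete set that moves with $g$ under translations almost surely misses the origin, by Fubini's theorem. This applies to the zeros of all the functions below. It also applies to each level set of the nonconstant analytic function $Q$, so $P$ has no atoms.

## 3. Dispersion relation for $P(Q)$

With $g_0=D''/D'$, define

$$R=1-\frac1Q=\frac{DD''}{D'^2}=\frac{g_0}{g}. \tag{3.1}$$

In $\mathbb H$, the numerator $g_0$ and denominator $g$ both lie in the lower half-plane, so $R$ never takes a value in $(-\infty,0]$. Both tend to $\gamma$ at $i\infty$. Therefore $W=\sqrt R$ is admissible, with $W_\infty=1$ whatever the ensemble.

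On the real axis, $W$ has two kinds of values:

$$W=\pm i\sqrt{1/Q-1}\quad(Q<1),\qquad W=s\equiv\sqrt{1-1/Q}\quad(Q>1). \tag{3.2}$$

We set $s=0$ when $Q\le1$. Thus the values $Q<1$ lie on the boundary of the right half-plane, while the tail lies inside it.

Given $f$, let $u$ be the bounded harmonic function with boundary values $u(i\eta)=f(1/(1+\eta^2))$. For $r>0$, the substitution $q=1/(1+\eta^2)$ gives

$$u(r)=\frac2\pi\int_0^\infty\frac{r}{r^2+\eta^2}\,f\!\left(\frac1{1+\eta^2}\right)d\eta=\int_0^1\frac{r}{qr^2+1-q}\,f(q)P_0(q)\,dq. \tag{3.3}$$

For $r=s$ the last kernel is $\sqrt{Q(Q-1)}/(Q-q)$, and for $r=1$ it is 1. So $u(W)=\hat f(Q)$ on the real axis, and (2.2) reads

$$\langle\hat f(Q)\rangle=\int_0^1fP_0\,dq. \tag{3.4}$$

Since $f$ is arbitrary, this proves (1.5). In electrostatic language, $[0,1]$ is a conductor, and $P$ on it is the equilibrium charge in the presence of the fixed charge in the tail.

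For the converse, let $\Phi$ be bounded and continuous, with the same average in all stationary ensembles. Let $f$ be its restriction to $[0,1]$. Then $\Delta=\Phi-\hat f$ vanishes on $[0,1]$ and has a common average, which the crystal with $K=1$ shows to be zero. The other crystals give

$$\int_1^K\frac{\Delta(Q)\,dQ}{\sqrt{Q(K-Q)}}=0\qquad(K>1). \tag{3.5}$$

Uniqueness for Abel's integral equation forces $\Delta=0$.

Several consequences of (1.5) are immediate. The density is analytic on $(0,1)$ and at most $P_0$. Its singularity at the origin is $(1-\langle s\rangle)/(\pi\sqrt Q)$. Its values on any subinterval of $(0,1)$ determine the whole tail, by analytic continuation and Stieltjes inversion. The choice $f(q)=q$ in (3.4) gives

$$M_1=\tfrac12+\int_1^\infty\sqrt{q(q-1)}\,P(dq). \tag{3.6}$$

Integrating (1.5) in the variable $\eta$ gives

$$\operatorname{Prob}(Q>q)=\frac2\pi\left[\arctan\eta+\left\langle\arctan\frac s\eta\right\rangle\right],\qquad\eta=\sqrt{1/q-1},\quad 0<q<1. \tag{3.7}$$

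The tail also obeys a sum rule of its own:

$$\int_1^\infty\sqrt{\frac q{q-1}}\;P(dq)\le1, \tag{3.8}$$

*with equality if and only if, almost surely, $D''$ vanishes at no simple zero of $D$.*

To prove this, apply (2.4) to $h=1/W$. Away from the zeros of $R$, the measure $\sigma$ has density $1/s$ where $Q>1$, and zero elsewhere. The mean of this density is the left side of (3.8). A simple zero of $R$ contributes no atom, whereas a double zero is a pole of $h$ and contributes a positive one. Since $g$ and $g_0$ have only simple zeros and poles, $R$ has a multiple zero, necessarily double, precisely where $g=\infty$ and $g_0=0$. This means $D=D''=0\ne D'$, as claimed.

Equality holds for the Poisson and sine processes. At a zero $x_n$, we have $D''/D'=2\sum_{j\ne n}(x_n-x_j)^{-1}$, which is strictly monotone in $x_n$ between its neighbours. Given the points outside a bounded interval and the number inside, the points inside have a joint density (for the sine process, see [11]). So the sum is almost surely nonzero.

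Whenever equality holds, (1.5) simplifies to

$$P(Q)=\frac1\pi\sqrt{\frac{1-Q}{Q}}\int_1^\infty\sqrt{\frac q{q-1}}\;\frac{P(dq)}{q-Q}\qquad(0<Q<1). \tag{3.9}$$

The bracket in (1.5) then tends to zero as $Q\to1$. So the values $Q>1$, however rare, occur just often enough to cancel the inverse square-root singularity of $P_0$ at $Q=1$.

As an illustration, take $D=\cos x-b$ with $0<b<1$. Then $Q>1$ where $0<\cos x<b$, and with $v=\cos x$ the left side of (3.8) is $\pi^{-1}\int_0^b dv/\sqrt{v(b-v)}=1$, however small $b$ is.

## 4. Differentiation: an exact formula

For $0<c<1$, define the bounded continuous function

$$\psi_c(Q)=\arccos(c/s)\quad(s>c),\qquad\psi_c(Q)=0\quad(s\le c). \tag{4.1}$$

Introduce the entire functions

$$F_\mu=D''-2c\mu D'+\mu^2D. \tag{4.2}$$

For real $\mu$ these are real, but their zeros $z_j$ need not be. Put $Y_\mu=\sum_j|\operatorname{Im}z_j|/|z_j|^2$. We will show that, in every stationary ensemble,

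$$\langle\psi_c(Q)\rangle-\langle\psi_c(\tilde Q)\rangle=\frac1{4\pi}\int_{-\infty}^\infty\frac{d\mu}{|\mu|}\left\langle\log\left(1+\frac{Y_\mu^2}{\left(F_\mu'(0)/F_\mu(0)-a\right)^2}\right)\right\rangle\ \ge0. \tag{4.3}$$

The method is to study

$$\Lambda(\mu)=\log\left|\frac{F_\mu(0)}{D(0)}\right|=\log\left|\mu^2-2c\mu g(0)+g(0)g_0(0)\right| \tag{4.4}$$

first for imaginary $\mu$ and then for real $\mu$.

Let $\mu=it$ with $t>0$, and write $c=\cos\alpha$. The numbers $w_\pm=ite^{\pm i\alpha}$ lie in $\mathbb H$, and

$$F_{it}/D=(g-w_+)(g_{w_+}-w_-). \tag{4.5}$$

Each factor, multiplied by $i$, is admissible. Thus (2.3) gives

$$\langle\Lambda(it)\rangle=\log|(\gamma-w_+)(\gamma-w_-)|=\langle\tilde\Lambda(it)\rangle. \tag{4.6}$$

Next we connect $\Lambda$ with $\psi_c$. The quadratic in (4.4) has nonreal roots exactly when $s>c$. They are then $\nu\in\mathbb H$ and $\bar\nu$, with $|\operatorname{Re}\nu|/|\nu|=c/s$, so they make the angle $\psi_c$ with the real axis. With $p_t(\mu)=t/(\pi(\mu^2+t^2))$, Poisson's formula gives

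$$J_t\equiv\int\Lambda(\mu)p_t(\mu)\,d\mu-\Lambda(it)=\log\left|\frac{it-\bar\nu}{it-\nu}\right|\ge0, \tag{4.7}$$

while $J_t=0$ if the roots are real.

To integrate $J_t\,dt/t$, scale to $|\nu|=1$, use the symmetry $t\to1/t$, and expand in powers of $t<1$. The result is

$$\int_0^\infty J_t\,\frac{dt}t=4\sum_{k\text{ odd}}\frac{\cos k(\frac12\pi-\psi_c)}{k^2}=\pi\psi_c(Q). \tag{4.8}$$

We may exchange the ensemble average with the $\mu$ integral in (4.7). Indeed, $|F_\mu/D|\le(1+|\mu|)^2(1+|g|)(1+|g_0|)$ controls the positive part of $\Lambda$, and $J_t\ge0$ then controls the negative part.

Now let $\mu$ be real, omitting the at most two values with $\gamma^2-2c\mu\gamma+\mu^2=0$. Write $F=F_\mu$. Differential operators with constant coefficients commute, so $\tilde F=F'-aF$, and

$$\Lambda(\mu)-\tilde\Lambda(\mu)=\log|g(0)-a|-\log\left|F'(0)/F(0)-a\right|. \tag{4.9}$$

We cannot apply (2.3) to the last term, because $F$ may vanish in $\mathbb H$. The remedy is to reflect those zeros, as is done for the de Bruijn–Springer–Mahler inequality for polynomials [12, 13].

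Since $|g-i|\ge\max(1,|g|)$ in $\mathbb H$, and likewise for $g_0$, the function

$$k=\frac{F/D}{(g-i)(g_0-i)} \tag{4.10}$$

is bounded there by $C_\mu=(1+|\mu|)^2$. Moreover, $k(iy)$ has a nonzero limit in probability. So the zeros of $F$ in $\mathbb H$ have a convergent Blaschke product $B$.

Because $F$ is real and of order at most 1, its Hadamard product gives

$$G\equiv\frac{F'}F-\frac{B'}B=\frac{F'(0)}{F(0)}+\sum_j\left(\frac1{z-z_j^*}+\operatorname{Re}\frac1{z_j}\right),\qquad z_j^*=\operatorname{Re}z_j-i|\operatorname{Im}z_j|. \tag{4.11}$$

Thus $G$ is stationary, $\operatorname{Im}G\le0$ in $\mathbb H$, and $G(0)=F'(0)/F(0)-iY_\mu$.

To find its limit at $i\infty$, write

$$G-g=\frac{g'}{g-i}+\frac{g_0'}{g_0-i}+\frac{(k/B)'}{k/B}. \tag{4.12}$$

The function $k/B$ is zero-free, with $|k|\le|k/B|\le C_\mu$. Applying (2.1) to $ig$, $ig_0$ and $\log(C_\mu B/k)$ gives

$$|G-g|\le\frac1y\left(2+\log\frac{C_\mu}{|k|}\right). \tag{4.13}$$

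Hence $G(iy)\to\gamma$ in probability, and $i(G-a)$ is admissible.

By (2.3), $\log|G(0)-a|$ and $\log|g(0)-a|$ have the same mean. So (4.9) becomes

$$\langle\Lambda(\mu)-\tilde\Lambda(\mu)\rangle=\frac12\left\langle\log\left(1+\frac{Y_\mu^2}{(F'(0)/F(0)-a)^2}\right)\right\rangle. \tag{4.14}$$

Finally, average (4.8) for $D$ and for $\tilde D$, and subtract. The terms at $\mu=it$ cancel, by (4.6). The remaining integrand (4.14) is nonnegative, so the $t$ integral can be done first. Since $\int_0^\infty p_t(\mu)\,dt/t=1/(2|\mu|)$, we obtain (4.3).

## 5. Moments of $Q$: decrease under differentiation

The angle $\psi_c$ is the length of the set of $\theta\in(0,\frac12\pi)$ with $s\cos\theta>c$. So, for continuous increasing $\lambda$ with $\lambda(0)=0$,

$$\int_0^1\psi_c(Q)\,d\lambda(c)=\int_0^{\pi/2}\lambda(s\cos\theta)\,d\theta. \tag{5.1}$$

By (4.3), the average of this quantity cannot increase when $D$ is replaced by $\tilde D$.

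We make two choices. With $\lambda=c^{2j}$, the right side is a positive multiple of $s^{2j}$. With $\lambda=c/\sqrt{c^2+\eta^2}$, it is $\arctan(s/\eta)$. Together with (3.7), these give

$$\langle\tilde s^{2j}\rangle\le\langle s^{2j}\rangle\quad(j\ge1),\qquad\operatorname{Prob}(\tilde Q>q)\le\operatorname{Prob}(Q>q)\quad(0<q\le1). \tag{5.2}$$

For $Q>1$ we have $Q=1/(1-s^2)$, so for $m>0$

$$M_m=\int_0^1mq^{m-1}\operatorname{Prob}(Q>q)\,dq+\sum_{j=1}^\infty\binom{m+j-1}{j}\langle s^{2j}\rangle. \tag{5.3}$$

All the coefficients are positive, and (1.7) follows. The dispersion relation is essential here, since (4.3) by itself involves only $Q>1$.

It remains to prove strictness. If a finite moment is unchanged, then so is $\langle s^2\rangle$, and (4.3) vanishes for almost every $c$. By Fubini's theorem, almost surely $F_\mu$ has only real zeros for a dense set of pairs $(c,\mu)$. By Hurwitz's theorem, every function

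$$D''-pD'+rD\qquad(p,r\text{ real},\ p^2<4r) \tag{5.4}$$

then has only real zeros or vanishes identically.

Choose a sequence $y\to\infty$ along which $g(iy)$ and $g_0(iy)$ tend to $\gamma$ almost surely. Since $g(iy)$ is not real, the equation $gg_0-pg+r=0$ at $z=iy$ determines real numbers $p$ and $r$. These tend to $2\operatorname{Re}\gamma$ and $|\gamma|^2$, so eventually $p^2<4r$. The corresponding function (5.4) has the nonreal zero $iy$, and therefore vanishes identically. Solving this differential equation shows that $D$ is a constant multiple of a crystal.

The same argument identifies the least compressible ensemble. By (3.7) and (5.3),

$$M_m\ge\int_0^1q^mP_0(q)\,dq=\frac{\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m+1)}. \tag{5.5}$$

Equality requires $s=0$ almost surely. Then (4.3) vanishes, so $D$ is a crystal with $K=1$, that is, a pure sine.

## 6. $P(Q)$ on finite intervals: Riemann zeros

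Throughout this section we assume the Riemann hypothesis, and $D$ is the function (1.8). It is neither entire nor stationary, so we first recover the half-plane property of section 3.

In terms of Riemann's function $\Xi(z)=\xi(\frac12+iz)$, $D$ is a constant multiple of $z^{1/4}e^{\pi z/4}\Xi(z)/(z^2+\frac14)$. It therefore has the form

$$z^\kappa\,r(z)\,L(z), \tag{6.1}$$

where $\kappa$ is real, $r$ is a real rational function, and $L$ is a Laguerre–Pólya function of order at most 1 with infinitely many positive zeros.

For any function of this form, the imaginary part of the logarithmic derivative is

$$-\sum_n\frac y{|z-x_n|^2}+O\!\left(\frac y{|z|^2}\right), \tag{6.2}$$

where the $x_n$ are the zeros of $L$. Each zero with $|x_n|\le|z|$ contributes at least $y/(4|z|^2)$ to the sum. So (6.2) is negative in $\mathbb H$ for all large $|z|$.

It follows that $D'$ has only finitely many nonreal zeros. By the theorems of Rolle and Hadamard, $D'$ again has the form (6.1). Consequently, for large $x_0$, both $g$ and $g_0$ have negative imaginary part in the quadrant $x>x_0-2$, $y>0$. There $W=\sqrt R$ is analytic with positive real part, and its boundary values are again (3.2).

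The functional equation lets us write $D(z)$ in terms of $\Gamma(\frac14-\frac12iz)\zeta(\frac12-iz)$. For $y\ge1$ and $x\ge x_0$, Stirling's formula and the Dirichlet series for $\zeta'/\zeta$ give $g=-\frac12i\log|z|+O(1)$ and $g'=O(|z|^{-1}+2^{-y})$. Therefore

$$R-1=\frac{g'}{g^2}=O\!\left(\frac{|z|^{-1}+2^{-y}}{\log^2|z|}\right)\qquad(y\ge1). \tag{6.3}$$

We enlarge $x_0$ so that this is at most $\frac12$ in modulus.

Take $f$ real with $\max|f|=1$, and $u$ as in (3.3). Let $H$ be analytic in the right half-plane, with $\operatorname{Re}H=u-u(1)$ and $H(1)=0$. Set $h=H(W)$. On the real axis, $\operatorname{Re}h=\hat f(Q)-\int_0^1 fP_0\,dq$ almost everywhere.

Since $|\operatorname{Re}H|\le2$, the gradient estimate for bounded harmonic functions gives two bounds, with constants independent of $f$. For $y\ge1$, it gives $h=O(|R-1|)$. For $0<y\le1$, it gives $h'=O(1/y)$, and hence $h=O(1+\log(1/y))$.

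For $I=[T_1,T_2]$, deform the integral of $h$ along $I+i\varepsilon$ into the path through $T_1+iT_1$ and $T_2+iT_2$. Each vertical side contributes $O(1)$, by these bounds and (6.3). The diagonal side contributes

$$O\!\left(\int_{x_0}^\infty\frac{dx}{x\log^2x}\right)=O(1). \tag{6.4}$$

Taking real parts and letting $\varepsilon\to0$ proves (1.9).

Since $\hat f\ge0$ when $f\ge0$, one consequence is that, for every Borel set $A\subset(0,1)$,

$$\operatorname{meas}\{x\in I:Q(x)\in A\}\le|I|\int_AP_0(q)\,dq+C. \tag{6.5}$$

The inequality (4.3) also survives, in the asymptotic form

$$\int_{x_0}^T\psi_c(\tilde Q(x))\,dx\le\int_{x_0}^T\psi_c(Q(x))\,dx+o(T)\qquad(\tilde D=D',\ 0<c<1). \tag{6.6}$$

To prove it, let $X$ be uniform on $[0,T]$, and put $\ell=(\log T)/2\pi$. Sodin [10, Proposition 2.3 and the following remark] shows, on the Riemann hypothesis, that every sequence $T\to\infty$ has a subsequence along which $\ell^{-1}(\Xi'/\Xi)(X+z/\ell)$ converges in law, locally uniformly in $\mathbb H$. The limit is a symmetric sum $\sum(z-x_n)^{-1}$ over a point process, and tends to $-i\pi$ at $i\infty$. Because $X$ is uniform, the limit is a stationary ensemble.

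The residues are integers and the limit almost surely has no pole at 0, so the convergence extends to the derivatives at 0. The elementary factors that distinguish $D$ from $\Xi$ disappear under the scaling. Hence $Q(X)$ and $\tilde Q(X)$ converge in law to their counterparts in the limit ensemble. As $\psi_c$ is bounded and continuous, (4.3) gives (6.6).

## 7. Concluding remarks

For stationary real zeros, $P(Q)$ contains less independent information than its graph suggests. All dependence on the ensemble can be placed in the tail $Q>1$, and the rest follows from (1.5). Equally, the common values $Q<1$ encode the rare large ones that interested Tuck. Any formula for the limiting GUE distribution must satisfy (3.9), and (3.8) with equality.

The results have limits. The finite-$N$ ensembles on the line used in [1] are not stationary, and (1.5) is not asserted for them. The converse in section 3 uses ensembles with an exponential envelope, $\operatorname{Re}\gamma\ne0$. The comparison of probabilities in (5.2) is proved only for $q\le1$; above 1 we have the integrated comparison (4.3). And (1.9) is a necessary condition for the Riemann hypothesis, which we do not claim to be sufficient.

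We have not determined which tails can actually occur. That would complete the description of the possible distributions of $Q$.

## Appendix. Differentiation cannot raise the supremum of $Q(x)$

For a polynomial with real zeros, $\sup Q$ is the degree. So the supremum can be regarded as an effective degree of a transcendental function, and we show that it behaves like one.

Let $D$ be a Laguerre–Pólya function with infinitely many zeros. We may suppose that $\sup Q$ is finite. Take $K>\sup Q\ge1$, and put $c^2=1-1/K$. Let $\mu_1(z)$ and $\mu_2(z)$ be the roots in $\mu$ of

$$F_\mu(z)/D(z)=\mu^2-2c\mu g+gg_0=0. \tag{A.1}$$

On the real axis, away from the zeros of $D$, the discriminant is $-4g'(1-Q/K)>0$. So the roots there are real and distinct.

For $z\in\mathbb H$, the factorization (4.5), which needs no stationarity, shows that neither root lies on the ray $i[0,\infty)$. Thus $v=\max_j|\arg(i\mu_j)|$ is bounded and continuous. It is subharmonic, being locally a maximum of harmonic functions away from the isolated zeros of the discriminant. Its boundary value is $\frac12\pi$ wherever $DD''\ne0$. The maximum principle for bounded functions gives $v\le\frac12\pi$, that is,

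$$\operatorname{Im}\mu_j(z)\le0\qquad(z\in\mathbb H). \tag{A.2}$$

In particular, the real roots $\mu_j(x)$ are nonincreasing between the zeros of $D$.

Now fix $\mu\in\mathbb H$. By (A.2),

$$\theta=\arg(\mu-\mu_1)+\arg(\mu-\mu_2) \tag{A.3}$$

is a branch of $\arg(F_\mu/D)$ in $\mathbb H$, with values in $(0,2\pi)$. On the real axis it is nonincreasing between the zeros of $D$. At a simple zero of $D$, the function $F_\mu/D$ has a simple pole, so $\theta$ jumps by $\pm\pi$. At a multiple zero it jumps by at most $2\pi$.

Therefore $d\theta\le\pi\sum_n\delta_{x_n}$, with zeros counted by multiplicity. Differentiating the Poisson integral of $\theta$ gives

$$\operatorname{Im}\frac{F_\mu'}{F_\mu}=\operatorname{Im}g+\frac{\partial\theta}{\partial x}\le\operatorname{Im}g+\sum_n\frac y{|z-x_n|^2}\le0. \tag{A.4}$$

By the open mapping theorem, $\tilde F_\mu=F_\mu'-aF_\mu$ is either zero-free in $\mathbb H$ or identically zero. In the second case, its imaginary part on the real axis would give $c\tilde D'=(\operatorname{Re}\mu)\tilde D$. This is impossible, because $\tilde D$ has zeros by Rolle's theorem. So $\tilde F_\mu(z)\ne0$ whenever $z$ and $\mu$ both lie in $\mathbb H$.

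Suppose that $\tilde Q(x)>K$ at some real $x$, where by continuity we may assume $\tilde D(x)\ne0$. Then the equation $\tilde F_\mu(x)=0$ has a root $\mu\in\mathbb H$. This root persists when $x$ moves slightly into $\mathbb H$, which is a contradiction. Hence $\sup\tilde Q\le K$, and letting $K$ decrease to $\sup Q$ completes the proof.
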